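# A SHORT PROOF OF THE CORRECTED UBARU–CHEN–SAAD BOUND FOR STOCHASTIC LANCZOS QUADRATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature estimates $\mathrm{tr}(f(A))$ from Lanczos runs started at random sign vectors. Ubaru, Chen, and Saad gave a relative error bound for it, in exact arithmetic, when $A$ is symmetric positive definite and $f$ is of one strict sign on the spectral interval and is analytic and bounded in a Bernstein ellipse. This paper gives a short, self-contained proof of their theorem, with a known erroneous factor removed from the step count. The concentration estimate comes from one induction on the dimension, which covers both tails. Shifting $f$ by its minimum then makes it unnecessary to divide the tolerance between quadrature and sampling, and the constant in the sample size drops from 24 to 8. The result implies the theorem as originally printed whenever the spectral interval has length at least one. For every smaller length we show that the printed statement is false.

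**Key words.** trace estimation, Lanczos algorithm, Gauss quadrature, Rademacher quadratic forms

**AMS subject classifications.** 65C05, 65D32, 65F60, 60E15

## 1. Introduction.

Log-determinants, Schatten norms, and the Estrada index are all computed from spectral sums

$$\mathrm{tr}(f(A))=\sum_{i=1}^n f(\lambda_i),$$

where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of a symmetric matrix $A$. Stochastic Lanczos quadrature (SLQ) [3] approximates such a sum using only products of $A$ with vectors. It averages $n_v$ random quadratic forms in $f(A)$, as proposed by Hutchinson [9], and evaluates each one approximately by $m+1$ Lanczos steps.

The main theorem of Ubaru, Chen, and Saad [16, Theorem 4.1] prescribes $m$ and $n_v$. Let $A$ be positive definite with spectrum in $[\lambda_{\min},\lambda_{\max}]$, and put $\Delta=\lambda_{\max}-\lambda_{\min}$. Suppose that $f$ has one sign on this interval, with $\min|f|=m_f>0$, and that $f$ is analytic and bounded by $M_\rho$ in the Bernstein ellipse of parameter $\rho$. For $\varepsilon,\eta\in(0,1)$, the theorem asserts that the relative error is at most $\varepsilon$ with probability at least $1-\eta$ if

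$$m\ge \frac12\log\left(\frac{4M_\rho\,\Delta}{\varepsilon\, m_f(\rho^2-1)}\right)\Big/\log\rho,
\qquad n_v\ge \frac{24}{\varepsilon^2}\log\frac2\eta. \tag{1}$$

(The symbol $m_\rho$ in the original formula is a misprint for $m_f$.)

Cortinovis and Kressner [5, section 3] found two errors in the underlying quadrature estimate; see also [10]. The factor $\Delta$ arises from an incorrect change of variables. The denominator $\rho^2-1$ rests on a symmetry that the Lanczos quadrature rule need not have, and both [5] and [10] use a weaker estimate for the general case.

**Our contribution.** Under the same hypotheses, we prove the theorem with $\Delta$ replaced by $1$ and $24$ replaced by $8$ in (1). This contains the printed statement for $\Delta\ge1$. For each $\Delta<1$ we give a counterexample to the printed statement, so a correction is unavoidable there.

The proof quotes no result on Gauss quadrature, polynomial approximation, or concentration. It rests on three observations.

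1. In the exponential moment of a semidefinite quadratic form, averaging over one random sign costs only a rescaling of the remaining form. Both tails of the trace estimator therefore follow from one short induction.
2. The sampling error depends only on $f(A)-m_fI$, for positive $f$, while the quadrature error is small relative to $nm_f$. These two parts add up to the trace, so each error can be given the full tolerance $\varepsilon$.
3. Using Parseval's identity in place of termwise coefficient bounds gives the denominator $\rho^2-1$ without any symmetry.

**Related works and comparison.** The deterministic part of our argument follows the standard route through polynomial exactness and uniform approximation; see [8, 13] and Chen's handbook [4, section 7]. The Laurent expansion is Bernstein's [15, Chapter 8]. Estimating quadrature errors for analytic functions by Parseval and Cauchy–Schwarz is an idea of Davis [6]. We only observe that it repairs the estimate in [16].

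The main simplification is in the probabilistic part, which [16] imports from Roosta-Khorasani and Ascher [12]. Their proof diagonalizes the matrix, reduces to rank one by convexity, and invokes the moment estimates of Achlioptas [1]. Garivier and Pilliat [7] give a streamlined treatment of the rank-one case. It still needs a Gaussian comparison for the upper tail and a separate fourth-moment argument for the lower tail.

One can instead use a Hanson–Wright inequality. The version in [5] is proved with logarithmic Sobolev inequalities, and the sharp version of Skórski [14] with tilting and Gaussian comparison. The closest argument to ours is Ziemann's [17]. He also averages over one coordinate at a time, in the manner of the classical martingale inequalities [2, 11]. He then replaces each coordinate by a Gaussian, diagonalizes the resulting form, and estimates a product of chi-squared moment generating functions. Our induction closes on itself and needs none of these three steps.

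The inequalities of [14, 17] are more general than our Lemma 3.4 and imply it, so only its proof is offered as new. The invariance of the sampling error under shifts is also well known, and it is used in [5] and [16, Corollary 4.5]. We have not seen it used to avoid dividing the tolerance.

**Outline.** Section 2 defines the method. Section 3 states and proves the main theorem, and then determines for which interval lengths the conditions (1) are sufficient.

## 2. Stochastic Lanczos quadrature.

Let $A\in\mathbb R^{n\times n}$ be symmetric, $v$ a unit vector, and $m\ge0$ an integer. In exact arithmetic, which we assume throughout, $m+1$ Lanczos steps produce a matrix $W$ whose columns are an orthonormal basis of

$$\mathcal K=\mathrm{span}\{v,Av,\dots,A^mv\},$$

with $We_1=v$, together with $T=W^\top AW$. The Lanczos quadrature approximation of $v^\top f(A)v$ is $e_1^\top f(T)e_1$. If the process terminates early, $W$ has fewer than $m+1$ columns and everything below applies unchanged. The eigenvalues of $T$ are Rayleigh quotients of $A$, so they lie in any interval that contains the spectrum of $A$.

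A Rademacher vector has independent entries equal to $\pm1$ with equal probability. Draw independent Rademacher vectors $u_1,\dots,u_{n_v}\in\mathbb R^n$, and let $T_l$ be the matrix $T$ obtained from $v_l=u_l/\sqrt n$. The Hutchinson estimator of a matrix $B$ and the output of SLQ are, respectively,

$$\mathrm{tr}_{n_v}(B)=\frac1{n_v}\sum_{l=1}^{n_v}u_l^\top Bu_l,
\qquad
\Gamma=\frac n{n_v}\sum_{l=1}^{n_v}e_1^\top f(T_l)e_1. \tag{2}$$

## 3. Analysis.

Fix an interval $[\lambda_{\min},\lambda_{\max}]$ of length $\Delta>0$, and let

$$J(z)=\frac{\lambda_{\max}+\lambda_{\min}}2+\frac\Delta4\left(z+z^{-1}\right).$$

This map sends the unit circle onto the interval. For $\rho>1$, it sends the annulus $\rho^{-1}<|z|<\rho$ onto the open Bernstein ellipse $E_\rho$ with foci $\lambda_{\min},\lambda_{\max}$. Thus $\rho$ is the sum of the semiaxes after the interval is mapped to $[-1,1]$, as in [16, section 4.1]. The main result is the following.

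**THEOREM 3.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric with spectrum in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and put $\kappa=\lambda_{\max}/\lambda_{\min}$. Let $f$ be analytic in $E_\rho$ with $|f|\le M_\rho$ there. Suppose that $f$ is positive throughout the interval or negative throughout it, and let $m_f$ be the minimum of $|f|$ on the interval. Let $\varepsilon,\eta\in(0,1)$. If*

$$m\ge \frac12\log\left(\frac{4M_\rho}{\varepsilon\, m_f(\rho^2-1)}\right)\Big/\log\rho
\qquad\text{and}\qquad n_v\ge \frac{8}{\varepsilon^2}\log\frac2\eta, \tag{3}$$

*then*

$$\Pr\Big[\,|\mathrm{tr}(f(A))-\Gamma|\le\varepsilon\,|\mathrm{tr}(f(A))|\,\Big]\ge1-\eta. \tag{4}$$

*When the hypotheses hold with $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, the condition on $m$ is satisfied if*

$$m\ge\frac{\sqrt\kappa}4\log\frac K\varepsilon,\qquad K=\frac{(\sqrt\kappa-1)^2M_\rho}{\sqrt\kappa\,m_f}.$$

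We bound the quadrature error in section 3.1. In section 3.2 we bound the sampling error and combine the two.

### 3.1. Convergence rate for the Lanczos quadrature.

The next statement is the bound claimed in [16, Theorem 4.2]. It holds for every starting vector.

**THEOREM 3.2.** *Let $A$ be symmetric with spectrum in $[\lambda_{\min},\lambda_{\max}]$, and let $f$ be analytic in $E_\rho$ with $|f|\le M_\rho$ there. For every unit vector $v$,*

$$\left|v^\top f(A)v-e_1^\top f(T)e_1\right|\le\frac{4M_\rho}{(\rho^2-1)\rho^{2m}}. \tag{5}$$

*Proof.* Since $WW^\top$ is the identity on $\mathcal K$, induction on $j$ gives

$$A^jv=WT^je_1,\qquad 0\le j\le m. \tag{6}$$

Hence, for $0\le i,j\le m$,

$$v^\top A^{i+j+1}v=(A^iv)^\top A\,(A^jv)=e_1^\top T^{i+j+1}e_1 .$$

Together with $v^\top v=1$, this shows that $v^\top p(A)v=e_1^\top p(T)e_1$ for every polynomial $p$ of degree at most $2m+1$. Each of $v^\top(f-p)(A)v$ and $e_1^\top(f-p)(T)e_1$ is a weighted average of values of $f-p$ on the interval. So the left side of (5) is at most $2\|f-p\|_\infty$, with the maximum norm taken on the interval.

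To choose $p$, expand $f(J(z))=\sum_{j\in\mathbb Z}a_jz^j$ in the annulus. Since $J(z)=J(1/z)$, we have $a_{-j}=a_j$. Parseval's identity on the circle $|z|=r$, with $r\uparrow\rho$, gives

$$\sum_j|a_j|^2\rho^{2j}\le M_\rho^2.$$

Because $z^j+z^{-j}$ is a polynomial of degree $j$ in $z+z^{-1}$, there is a polynomial $p$ of degree at most $2m+1$ with $p(J(z))=\sum_{|j|\le2m+1}a_jz^j$. Taking $|z|=1$ and applying Cauchy–Schwarz,

$$\|f-p\|_\infty\le2\sum_{j\ge2m+2}|a_j|
\le2M_\rho\Big(\sum_{j\ge2m+2}\rho^{-2j}\Big)^{1/2}
=\frac{2M_\rho}{\rho\sqrt{\rho^2-1}\;\rho^{2m}} .$$

Since $\rho\sqrt{\rho^2-1}\ge\rho^2-1$, this proves (5). ∎

### 3.2. Approximation error of the trace estimator.

**THEOREM 3.3.** *Let $B$ be symmetric positive semidefinite and let $\varepsilon\in(0,1)$. Then*

$$\Pr\big[\,|\mathrm{tr}_{n_v}(B)-\mathrm{tr}(B)|>\varepsilon\,\mathrm{tr}(B)\,\big]\le2e^{-n_v\varepsilon^2/8}.$$

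Both tails come from the following lemma.

**LEMMA 3.4.** *Let $B\in\mathbb R^{n\times n}$ be symmetric and either positive or negative semidefinite. Suppose that $\tau=\mathrm{tr}(B)$ satisfies $|\tau|\le1/4$. For a Rademacher vector $u$,*

$$\mathbb E\,e^{u^\top Bu-\tau}\le e^{2\tau^2}.$$

*Proof.* We use induction on $n$. For $n=1$ we have $u^\top Bu=\tau$. For $n>1$, write

$$B=\begin{pmatrix}B_0&c\\c^\top&b\end{pmatrix},\qquad u=\begin{pmatrix}x\\s\end{pmatrix},\qquad\sigma=\mathrm{tr}(B_0),$$

with $b$ and $s$ scalars, so that

$$u^\top Bu-\tau=x^\top B_0x-\sigma+2s\,c^\top x .$$

Semidefiniteness gives $b\sigma\ge0$, and so $|\sigma|+|b|=|\tau|\le1/4$. By Cauchy–Schwarz for the form $B$ or $-B$, it also gives $(c^\top x)^2\le b\,x^\top B_0x$. Average over $s$ and use $\cosh y\le e^{y^2/2}$, which follows by comparing Taylor coefficients:

$$\mathbb E_s\,e^{2s\,c^\top x}=\cosh(2c^\top x)\le e^{2(c^\top x)^2}\le e^{2b\,x^\top B_0x}.$$

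The matrix $B'=(1+2b)B_0$ is semidefinite. Its trace $\tau'=\sigma+2b\sigma$ satisfies $|\tau'|\le|\sigma|+|b|/2\le1/4$. By the induction hypothesis,

$$\mathbb E\,e^{u^\top Bu-\tau}\le e^{2b\sigma}\,\mathbb E\,e^{x^\top B'x-\tau'}\le e^{2(b\sigma+\tau'^2)} .$$

Finally, $b\sigma+\tau'^2\le\sigma^2+2b\sigma+b^2/4\le\tau^2$. ∎

*Proof of Theorem 3.3.* If $\mathrm{tr}(B)=0$, then $B=0$ and there is nothing to prove. Otherwise scale so that $\mathrm{tr}(B)=1$. For either sign, Markov's inequality, independence, and Lemma 3.4 applied to $\pm\varepsilon B/4$ give

$$\Pr\big[\pm(\mathrm{tr}_{n_v}(B)-1)>\varepsilon\big]
\le\Big(e^{-\varepsilon^2/4}\;\mathbb E\,e^{\pm\varepsilon(u^\top Bu-1)/4}\Big)^{n_v}
\le e^{-n_v\varepsilon^2/8}.$$

Adding the two bounds completes the proof. ∎

*Proof of Theorem 3.1.* Replacing $f$ by $-f$ if necessary, assume that $f>0$ on the interval. Then $B=f(A)-m_fI$ is positive semidefinite. Since $u_l^\top u_l=n$,

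$$\mathrm{tr}_{n_v}(f(A))-\mathrm{tr}(f(A))=\mathrm{tr}_{n_v}(B)-\mathrm{tr}(B).$$

By Theorem 3.3 and the condition on $n_v$, this has absolute value at most $\varepsilon\,\mathrm{tr}(B)$ with probability at least $1-\eta$.

The condition on $m$ says that the right side of (5) is at most $\varepsilon m_f$. Hence, by (2), we always have $|\Gamma-\mathrm{tr}_{n_v}(f(A))|\le\varepsilon\,nm_f$. With probability at least $1-\eta$, therefore,

$$|\Gamma-\mathrm{tr}(f(A))|\le\varepsilon\,nm_f+\varepsilon\,\mathrm{tr}(B)=\varepsilon\,\mathrm{tr}(f(A)).$$

For $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ we have $4M_\rho/(m_f(\rho^2-1))=K$ and $\log\rho=2\,\mathrm{artanh}(1/\sqrt\kappa)\ge2/\sqrt\kappa$. So $m\ge(\sqrt\kappa/4)\log(K/\varepsilon)$ implies

$$2m\log\rho\ge4m/\sqrt\kappa\ge\log(K/\varepsilon),$$

which is the first condition in (3). ∎

### 3.3. Bounds with the factor $\lambda_{\max}-\lambda_{\min}$.

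The proof of the main theorem is now complete. It remains to relate it to the statement printed in [16].

**COROLLARY 3.5.** *Let $A,f,\varepsilon,\eta$ be as in Theorem 3.1, and suppose that $\Delta\ge1$. Then (1) implies (4). For $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, the condition on $m$ may be replaced by $m\ge(\sqrt\kappa/4)\log(\Delta K/\varepsilon)$. That is, [16, Theorem 4.1] holds as printed when $\Delta\ge1$.*

*Proof.* Each of these conditions implies its counterpart in Theorem 3.1. ∎

The restriction on $\Delta$ cannot be relaxed.

**PROPOSITION 3.6.** *Let $0<\Delta<1$, and let $m\ge0$ be an integer. There exist $A,f,\rho,\varepsilon$ as in Theorem 3.1, with $\lambda_{\max}-\lambda_{\min}=\Delta$, such that $m$ satisfies the first condition in (1) and yet*

$$|\mathrm{tr}(f(A))-\Gamma|>\varepsilon\,|\mathrm{tr}(f(A))|$$

*for every $n_v$ and every choice of the sign vectors.*

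*Proof.* Choose $0<\gamma<1/\Delta-1$, and then $\varepsilon$ with $\gamma\Delta<\varepsilon<\gamma/(1+\gamma)$. Put $d=m+1$ and $n=2d$. Let $C_k$ be the Chebyshev polynomial defined by $C_k(\cos\theta)=\cos k\theta$, and set

$$D=\mathrm{diag}\big(\cos(j\pi/d)\big)_{j=0}^{n-1},\qquad A=I+\tfrac\Delta2D,$$

$$q(t)=C_d\big(2(t-1)/\Delta\big),\qquad f=1+\gamma q^2 .$$

The extreme eigenvalues of $A$ are $1\pm\Delta/2$, and $m_f=1$. Also $q(A)=\mathrm{diag}((-1)^j)$, so $\mathrm{tr}(f(A))=(1+\gamma)n$.

Let $v$ have entries $\pm n^{-1/2}$. For $0\le k\le m$ we have $0<k+d<2d$, and therefore

$$v^\top C_k(D)\,q(A)v=\frac1n\sum_{j=0}^{2d-1}\cos\frac{j(k+d)\pi}d=0 .$$

The vectors $C_k(D)v$ span $\mathcal K$, so $W^\top q(A)v=0$. By (6) and $T=W^\top AW$, we have $W^\top A^jv=T^je_1$ for $0\le j\le m+1$. It follows that $q(T)e_1=0$, and so $e_1^\top f(T)e_1=1$. Thus $\Gamma=n$ for all sign vectors, and the relative error is $\gamma/(1+\gamma)>\varepsilon$.

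On the other hand, $q(J(z))=(z^d+z^{-d})/2$, so we may take $M_\rho=1+\gamma(\rho^d+\rho^{-d})^2/4$. Then

$$\lim_{\rho\to\infty}\frac{4M_\rho\,\Delta}{m_f(\rho^2-1)\rho^{2m}}=\gamma\Delta<\varepsilon .$$

Hence $m$ satisfies (1) for all large $\rho$. ∎

*Remark 1.* Since $\Delta$ may be arbitrarily close to $1$, the same examples show that the constant $4$ in (3) cannot be replaced by a smaller absolute constant.

**Comparison of bounds.** Each set of conditions in Table 1 has the form $\rho^{2m}\ge\alpha M_\rho/(\varepsilon m_f)$ and $n_v\ge\beta\varepsilon^{-2}\log(2/\eta)$. The second row comes from inserting the corrected quadrature estimate of [5] into the argument of [16], which allots $\varepsilon/2$ to each error.

TABLE 1. *Conditions for (4), with $A$ and $f$ as in Theorem 3.1.*

| Source | $\alpha$ | $\beta$ | Valid for |
|---|---|---|---|
| [16], as printed | $4\Delta/(\rho^2-1)$ | 24 | $\Delta\ge1$ only |
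| [16], corrected as in [5] | $8/(\rho^2-\rho)$ | 24 | all $\Delta>0$ |
| Theorem 3.1 | $4/(\rho^2-1)$ | 8 | all $\Delta>0$ |

## 4. Conclusions.

For functions that have one strict sign on the spectral interval and are analytic and bounded in a Bernstein ellipse, the relative error bound for SLQ follows from the Krylov identity (6), Parseval's identity, and one induction on the dimension. The argument restores the quadrature constant claimed in [16] and lowers the sample size bound by a factor of three. It also shows that the printed conditions (1) are sufficient in general exactly when the spectral interval has length at least one. The conditions (3) are sufficient for every length.
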